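# The Optimal Slowdown of Black-Box Conversions to Unbounded Pure Timing Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A program is jointly output/timing private (JOT-DP) if its output and runtime, taken together, are differentially private. Ratliff and Vadhan [RV25] study how to convert an $\varepsilon$-JOT-DP program that needs a public bound on the dataset size into an $\varepsilon'$-JOT-DP program for datasets of any size. Their conversions truncate the data to a private size estimate. We show that truncation doubles the privacy loss, and we determine what it costs a black-box conversion to avoid the doubling. Specifically, we give an explicit constant $C=C(\varepsilon,\varepsilon')$ with the following properties.

1. Consider a conversion that only draws samples from the given program, and that works for arbitrary integer records and outputs. On datasets of size $n$, it must take as long as the program does with size bound $(C-o(1))n$. This holds even with adaptive calls and constant error.
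2. In the randomized RAM model with the input length given, one call with size bound $(C+\zeta)n$ and $O(n)$ additional time suffice with high probability, for every $\varepsilon'>\varepsilon$ and $\zeta>0$. The error is polynomially small.
3. We have $C=1$ exactly when $\varepsilon'\ge2\varepsilon$. As $\varepsilon'\downarrow\varepsilon$, $C$ grows like $(\varepsilon'-\varepsilon)^{-\gamma}$ for an explicit $\gamma=\gamma(\varepsilon)\in(0,1)$. At $\varepsilon'=\varepsilon$, the size bound in item 1 becomes $\Omega(n^{1+\gamma})$.

## 1 Introduction

*Timing attacks* recover secrets from the time that a computation takes. They were first developed against cryptographic code [Koc96], and they also threaten implementations of *differential privacy* (DP) [DMNS06]. An analyst who waits for a noisy answer learns how long it took to compute, and this can expose a record that the noise was meant to hide [HPN11]. A natural defense is to include the runtime in the privacy guarantee.

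**Definition 1.1** (Pure Joint Output/Timing Privacy [BDDNT23, RV24]). A program $P$ with output $\mathrm{out}(P(x))$ and runtime $T_P(x)$ is *$\varepsilon$-JOT-DP* if, for all adjacent datasets $x,x'$ and all sets $E$,
$$\Pr[(\mathrm{out}(P(x)),T_P(x))\in E]\le e^{\varepsilon}\Pr[(\mathrm{out}(P(x')),T_P(x'))\in E].$$

Datasets are adjacent if they differ by the insertion of one record. In the *upper-bounded* setting, the program receives a public bound $m\ge|x|$ and can hide its runtime by padding to a worst-case time $\tau(m)$. In the *unbounded* setting, there is no such bound. This paper is about the cost of passing from the first setting to the second.

### 1.1 Limitations of Prior Approaches

Ben Dov, David, Naor, and Tzalik [BDDNT23] obtain pure JOT-DP in the unbounded setting when time is measured in coin tosses. Their transformation need not be efficient. Ratliff and Vadhan [RV25] give efficient conversions from the upper-bounded setting. These privately choose a bound $m$, keep the first $m$ records, and call the given program once. They also show that polynomially small error is the best possible in the RAM model.

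Their conversions are stated for every $\varepsilon'>\varepsilon$ [RV25, Theorems 3.4 and 4.5; we refer throughout to the June 2025 arXiv version]. The analysis assumes that truncation maps adjacent datasets to datasets at distance at most one. However, inserting a record at the front also pushes a record out at the end.

This affects the conclusion. Let the given program add discrete Laplace noise of scale $1/\varepsilon$ to a sum of $\pm1$ records. Take a long dataset $(-1,\dots,-1)$, and obtain a neighbor by prepending $+1$. Program 1 of [RV25] selects its first candidate bound $m$ with the same positive probability on both, and its runtime reveals this choice. The truncated sums are then $-m$ and $-m+2$, so the privacy loss is at least $2\varepsilon$.

With the stability constant corrected to two, their argument gives every $\varepsilon'>2\varepsilon$. Their size estimators and their error lower bound are unaffected. This leaves the question of what can be done below $2\varepsilon$, and at what cost in time.

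Similar factors of two are known elsewhere. They arise for fixed-size batches under add/remove adjacency [LRKS24], in the extension of pure DP mechanisms from a subset of datasets [BCSZ18], and for the radial projection onto a ball in a normed space [dFK67]. Feldman, McMillan, and Talwar [FMT26] analyze amplification for truncated batches with observable counts. Talwar [Tal24] proves oracle trade-offs between privacy and computation for private repetition. We know of no earlier trade-off between privacy loss and runtime for removing a size bound.

### 1.2 Our Results

For $0<\varepsilon<\varepsilon'$ and $p\in[0,1]$, define
$$Z(\theta,p)=1-p+pe^{-\theta-\varepsilon},\qquad v_{\varepsilon'}(p)=\max\Big\{0,\ \sup_{0<\theta\le\varepsilon}\frac{-\varepsilon'-\ln Z(\theta,p)}{\theta}\Big\},$$
$$C(\varepsilon,\varepsilon')=\exp\int_0^1\frac{v_{\varepsilon'}(p)}{p\,(p-v_{\varepsilon'}(p))}\,dp .$$

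A *black-box $(\varepsilon,\varepsilon')$-conversion* may sample from an $\varepsilon$-DP mechanism on datasets of its choice, paying time $\tau(m)$ for a call with size bound $m$. It must be $\varepsilon'$-JOT-DP for every such mechanism with records and outputs in $\mathbb N$. It *serves size $n$ with budget $t$* if, on datasets of size $n$, it has total variation error at most $1/3$ and halts within time $\tau(t)$ with probability at least $2/3$ (Definition 2.1).

**Theorem 4.3** (Lower Bound). *Let $0<\varepsilon<\varepsilon'$. If a black-box $(\varepsilon,\varepsilon')$-conversion serves size $n$ with budget $t$, then $t\ge(C(\varepsilon,\varepsilon')-o(1))\,n$. The $o(1)$ term tends to zero as $n\to\infty$, at a rate depending only on $\varepsilon$ and $\varepsilon'$.*

The constant is optimal for every pair $\varepsilon<\varepsilon'$.

**Theorem 3.3** (Matching Conversion). *For all $0<\varepsilon<\varepsilon'$, $c\ge1$, and $\zeta>0$, there is an oracle RAM program, given the input length, that turns every $\varepsilon$-JOT-DP program $P$ in the upper-bounded setting into an $\varepsilon'$-JOT-DP program in the unbounded setting. It returns the result of one call to $P$ on a subsequence of its input $x$. With probability $1-O(n^{-c})$, where $n=|x|$, the call is on $x$ itself, its size bound is at most $(C(\varepsilon,\varepsilon')+\zeta)n$, and all other work takes time $O(n)$.*

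This restores the privacy and error guarantees of [RV25, Theorem 4.5] for upper-bounded JOT-DP programs, with a random subsequence in place of a prefix. If $\tau(m)\sim m^a$ for some $a>1$, the two theorems show that the infimum of the achievable slowdown factors is exactly $C(\varepsilon,\varepsilon')^a$.

The constant has two simple limiting forms (Proposition 2.4). For fixed $L\in(1,2]$,
$$\lim_{\varepsilon\to0}C(\varepsilon,L\varepsilon)=\frac{L^2}{4(L-1)}.$$
Thus, for small $\varepsilon$, limiting the extra privacy loss to 10% requires a size bound of about $3n$. Limiting it to 1% requires about $25n$. For fixed $\varepsilon$ and $\eta\downarrow0$, we have $C(\varepsilon,\varepsilon+\eta)=\Theta(\eta^{-\gamma})$, where
$$\gamma=\frac1{\kappa-1},\qquad \kappa=\min_{0<\theta\le\varepsilon}\frac{e^{\varepsilon+\theta}-1}{\theta}>2 .$$
For example, $\gamma\approx0.82$ when $\varepsilon=0.1$, and $\gamma\approx0.19$ when $\varepsilon=1$.

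We also prove a lower bound that is uniform in $\eta$. It shows that a black-box conversion with no extra privacy loss cannot preserve linear time.

**Theorem 4.4** (Nearly Lossless Conversions). *Fix $\varepsilon>0$. For all sufficiently large $n$ and all $\eta\ge0$, a black-box $(\varepsilon,\varepsilon+\eta)$-conversion that serves size $n$ needs budget $\Omega\big(n(\eta+1/n)^{-\gamma}\big)$. The constants depend only on $\varepsilon$.*

Finally, no rule for choosing where to truncate avoids the doubling.

**Theorem 4.5** (Truncation). *Let $0<\varepsilon\le\varepsilon'<2\varepsilon$, and let $n$ be sufficiently large. No black-box $(\varepsilon,\varepsilon')$-conversion that calls its oracle only on prefixes of its input serves size $n$, with any budget.*

Our lower bounds do not cover conversions that inspect the code of $P$, or that exploit a small record or output domain. We do not claim that Theorem 4.4 is attained at $\eta=0$.

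### 1.3 Techniques

Consider the runs of a conversion that finish by the deadline appropriate to size $n$. Pure privacy constrains these runs on datasets of every size $N>n$, even when they are very unlikely.

As an informal guide, suppose that such a run passes a random sample of about $pN$ records to $P$. Consider an event whose probability is multiplied by $e^\theta$ for each old record in the sample, and by $e^{-\varepsilon}$ if a new record $z$ is in the sample. If inserting $z$ increases the sample size by $v$, then the probability changes by a factor of about $e^{\theta v}Z(\theta,p)$. Privacy therefore requires $v\ge v_{\varepsilon'}(p)$. Accuracy forces $p\approx1$ at $N=n$, so the sample must keep growing beyond size $n$. It can stop only when the sampling rate is low enough for amplification by subsampling [KLNRS11, BBG18] to offset the displaced record. By then its size is $Cn$.

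Our construction follows this growth curve. A smooth distribution of sample sizes implements the fractional growth rates.

For the lower bound, we hide the mechanism's outputs behind random labels, an idea familiar from the generic group model [Sho97]. This reduces any conversion to a randomized map on datasets. We then track an exponential moment of the number of retained records. The exponent $\theta$ must vary with $N$. Jensen's inequality lets us increase it, and the privacy constraint lets us decrease it at a limited rate. The bound is exact because the optimal exponent never decreases faster than that rate.

## 2 Preliminaries

**RAM Model.** We use the randomized RAM of [RV25]. Cells hold natural numbers, and the input length is given. Arithmetic operations and uniform draws from an integer range take one step. As in that work, we consider programs whose joint output and runtime distribution does not depend on the execution environment.

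**Datasets.** A dataset is a finite sequence of records from $\mathbb N$. An upper-bounded program $P$ takes a bound $m$ and a dataset of size at most $m$. We write it as $P^m$, and its privacy guarantee holds for each $m$.

A function $g\ge0$ on datasets is *$\varepsilon$-log-Lipschitz* if $g(x)\le e^\varepsilon g(x')$ for all adjacent $x,x'$. A mechanism is $\varepsilon$-DP exactly when the probability of each event is $\varepsilon$-log-Lipschitz. We write $j_+=\max\{j,0\}$ and $[D]=\{1,\dots,D\}$.

**Black-Box Conversions.** Fix a strictly increasing function $\tau:\mathbb N\to\{1,2,\dots\}$. The *oracle for a mechanism* $M:\mathbb N^*\to\mathbb N$ accepts a bound $m$ and a dataset $y$ with $|y|\le m$. It returns a fresh sample of $M(y)$ after exactly $\tau(m)$ steps. If $M$ is $\varepsilon$-DP, then this oracle is $\varepsilon$-JOT-DP in the upper-bounded setting.

**Definition 2.1** (Black-Box Conversion). A sequential oracle program $A$ is a *black-box $(\varepsilon,\varepsilon')$-conversion* if $A^M$ is $\varepsilon'$-JOT-DP in the unbounded setting for every $\varepsilon$-DP mechanism $M$. It *serves size $n$ with budget $t$* if, for every such $M$ and every $x$ of size $n$,
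$$\|\mathrm{out}(A^M(x))-M(x)\|_{TV}\le\tfrac13\qquad\text{and}\qquad\Pr[T_{A^M}(x)\le\tau(t)]\ge\tfrac23 .$$

The conversion may depend on $\tau$, $\varepsilon$, and $\varepsilon'$. It may make adaptive calls on arbitrary datasets and process the answers in any way. Our lower bounds do not depend on its instruction set.

**Estimating the Size.** We use the following estimator of Ratliff and Vadhan.

**Lemma 2.2** ([RV25, Lemma 4.2]). *Fix integers $d,r\ge2$. On a dataset of size $n$, toss coins indexed by $i=0,1,\dots$, where coin $i$ succeeds with probability $((n-i)_++r)^{-d}$. The index $\hat n$ of the first success is $2d\ln\frac{r+1}{r-1}$-DP. It can be computed in a time that is a fixed affine function of $\hat n$.*

For fixed $\alpha\in(0,1)$, a union bound gives $\Pr[\hat n<(1-\alpha)n]=O(n^{1-d})$. Also, $\Pr[\hat n>(1+\alpha)n]\le(1-r^{-d})^{\alpha n}$.

**The Growth Curve.** Both of our bounds use the solution of $U'(s)=v_\lambda(U(s)/s)$ with $U(1)=1$. The next two statements are proved in the Appendix.

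**Lemma 2.3** (Growth Curve). *Let $\varepsilon<\lambda<2\varepsilon$. There are $s_*>1$, a continuously differentiable function $U$ on $[1,\infty)$, and a continuous function $\vartheta:[1,s_*]\to[\lambda-\varepsilon,\varepsilon]$ with the following properties, where $p(s)=U(s)/s$.*

1. *$U(1)=1$, $0\le U'\le1$, and $U(s)=C(\varepsilon,\lambda)$ for $s\ge s_*$.*
2. *For all $s\ge1$ and $\theta\in[0,\varepsilon]$, we have $\theta U'(s)+\ln Z(\theta,p(s))\ge-\lambda$. Equality holds when $s\le s_*$ and $\theta=\vartheta(s)$.*
3. *$\vartheta(1)=\varepsilon$. Uniformly over $1\le s\le s+h\le s_*$, as $h\to0$,*
$$\vartheta(s+h)\ge\vartheta(s)+\frac hs\,\partial_p\ln Z(\vartheta(s),p(s))-o(h).$$

**Proposition 2.4** (The Constant). *The function $C(\varepsilon,\cdot)$ is finite and continuous on $(\varepsilon,\infty)$, and it equals $1$ exactly on $[2\varepsilon,\infty)$. For fixed $L\in(1,2]$, we have $C(\varepsilon,L\varepsilon)\to L^2/(4(L-1))$ as $\varepsilon\to0$. For fixed $\varepsilon$, we have $C(\varepsilon,\varepsilon+\eta)=\Theta(\eta^{-\gamma})$ as $\eta\downarrow0$.*

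## 3 Pure Timing-Private Programs Below $2\varepsilon$

In this section we construct a replacement for truncation. Fix $\lambda\in(\varepsilon,2\varepsilon)$ and an integer $c\ge1$, and take $U$ from Lemma 2.3. The construction uses a small constant $\xi>0$ and a large integer constant $\sigma$.

Approximate $U'$ by a rational step function and integrate. This gives a piecewise linear function $V$ with $V(1)=1$, finitely many rational breakpoints, and rational slopes in $[0,1]$. We can arrange that $V$ is eventually constant, that $|V-U|\le\xi$, and that $|V'-U'|\le\xi$ away from the breakpoints. Set
$$J=\varepsilon\sigma,\qquad \overline W(j)=e^{-j_+^2/(2\sigma)},\qquad W(j)=\overline W(j)\,\mathbf 1[j\le J].$$
For a scale $m$, set
$$t_m=\lceil m\max V\rceil+\lceil J\rceil+1,\qquad B_m=\lceil1+e^\varepsilon\rceil\, t_m,$$
$$a_N=\frac{(1+(m-N)/\sigma)^{c+1}-1}{m+1}\quad(N\le m),\qquad u_N=mV(N/m)\quad(N\ge m).$$
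For $0\le k\le N$, define
$$w_N(k)=\begin{cases}\frac1{N+1}+a_N\,\mathbf 1[k=N]&\text{if }N<m,\\[2pt] W(k-u_N)&\text{if }N\ge m.\end{cases}$$
At $N=m$, both formulas give the uniform distribution after normalization.

> **Program 1** $\mathrm{Subsample}(x,m)$
>
> **Input:** A dataset $x$ and a scale $m$.
>
> **Output:** A subsequence of $x$ of length at most $t_m$.
>
> 1. Let $N=\min\{|x|,B_m\}$.
> 2. Draw $k\in\{0,\dots,N\}$ with probability proportional to $w_N(k)$.
> 3. Choose a uniformly random set of $k$ positions among the first $N$.
> 4. Return the records in those positions, in their original order.

**Lemma 3.1.** *For every $\alpha>0$, there are $\xi\le\alpha$, $\sigma$, and $m_0$ such that the following holds for all $m\ge m_0$. If $g$ is $\varepsilon$-log-Lipschitz on datasets of size at most $t_m$, then $x\mapsto\mathbb E\,g(\mathrm{Subsample}(x,m))$ is $(\lambda+\alpha)$-log-Lipschitz on all datasets.*

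*Proof.* We may assume $g>0$, since otherwise $g\equiv0$. Let $x'$ be obtained from $x$ by inserting a record $z$.

First suppose that $N=|x|<B_m$. Let $g_k$ be the mean of $g$ over a random length-$k$ subsequence of $x$. Let $h_k$ be the mean when $z$ is added to that subsequence in its proper place. Wherever they are defined, $h_k$ and $g_{k-1}$ are within a factor $e^{\pm\varepsilon}$ of $g_k$. For $g_{k-1}$, this follows by deleting a random record from the subsequence. The unnormalized expectations on $x$ and $x'$ are
$$\Sigma=\sum_{k=0}^N w_N(k)g_k,\qquad \Sigma'=\sum_{k=0}^N\Sigma'_k,$$
where
$$\Sigma'_k=\Big(1-\frac k{N+1}\Big)w_{N+1}(k)\,g_k+\frac{k+1}{N+1}\,w_{N+1}(k+1)\,h_k .$$
Terms of weight zero are omitted.

**Case 1 ($N<m$).** Use the first formula for both $w_N$ and $w_{N+1}$. Replacing every $h_k$ by $g_k$ shows that $\Sigma'$ is within a factor $e^{\pm\varepsilon}$ of
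$$\frac1{N+1}\sum_{k=0}^Ng_k+a_{N+1}g_N .$$
This differs from $\Sigma$ only in having $a_{N+1}$ in place of $a_N$. For every $y\ge1/(m+1)$,
$$1\ge\frac{y+a_{N+1}}{y+a_N}\ge\frac{\frac1{m+1}+a_{N+1}}{\frac1{m+1}+a_N}\ge e^{-(c+1)/\sigma}.$$
Apply this with $y=1/(N+1)$ to the coefficient of $g_N$, and with $y=1$ to the normalizers. The two expectations are within a factor $e^{\pm(\varepsilon+(c+1)/\sigma)}$.

**Case 2 ($m\le N<B_m$).** In this case, constants in $O(\cdot)$ depend only on $\varepsilon$, and $o(1)$ refers to $m\to\infty$ with $\xi,\sigma$ fixed. Write $v=u_{N+1}-u_N\in[0,1]$ and $j=k-u_N$.

Suppose first that $j\le J-1$, and put $\theta=j_+/\sigma\in[0,\varepsilon]$. For $|r|\le1$, the ratio $W(j+r)/W(j)$ is within a factor $e^{\pm1/\sigma}$ of $e^{-\theta r}$. Taking $r=-v$ and $r=1-v$ gives
$$e^{\theta v-1/\sigma}\,Z\Big(\theta,\frac k{N+1}\Big)\ \le\ \frac{\Sigma'_k}{W(j)g_k}\ \le\ e^{\varepsilon+1/\sigma}\Big(1+\frac1{N+1}\Big).$$
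We have $v\ge U'(N/m)-\xi-o(1)$ and $k/(N+1)\le p(N/m)+\xi+o(1)$. The function $\ln Z(\theta,\cdot)$ is decreasing and $e^{2\varepsilon}$-Lipschitz. By Lemma 2.3(2), the left side is therefore at least $e^{-\lambda-O(\xi+1/\sigma)-o(1)}$.

Indices with $j>J+1$ contribute to neither sum. At most two indices have $J-1<j\le J+1$, and each contributes $O(\overline W(j)g_k)$ to either sum. For such an index and any integer $1\le i\le\sqrt\sigma$, provided $\sigma$ and $m$ are large,
$$\frac{W(j-i)g_{k-i}}{\overline W(j)g_k}\ge\exp\Big(\frac{ij}\sigma-\frac{i^2}{2\sigma}-\varepsilon i\Big)\ge e^{-2}.$$
The numerators are distinct terms of $\Sigma$. Hence these boundary indices contribute only $O(\Sigma/\sqrt\sigma)$.

Finally, $m\le u_N\le N$, so the normalizer $\sum_kw_N(k)$ lies in $[u_N,u_N+J+1]$. Consecutive normalizers thus have ratio $1+o(1)$. Altogether, the logarithms of the two expectations differ by at most $\lambda+O(\xi+\sigma^{-1/2})+o(1)$.

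**Case 3 ($|x|\ge B_m$).** The two prefixes of length $B_m$ have a common subsequence of length $B_m-1$, and $k$ has the same distribution on both. Condition on $k$. The case $k=0$ is immediate, so let $k\ge1$ and $\rho=k/B_m\le1/(1+e^\varepsilon)$.

Define $g_k$ using the common subsequence. The two conditional expectations have the form
$$G=(1-\rho)g_k+\rho h,\qquad G'=(1-\rho)g_k+\rho h',$$
where $g_k$, $h$, and $h'$ are all within a factor $e^{\pm\varepsilon}$ of $g_{k-1}$. Hence
$$h-h'\le(e^{2\varepsilon}-1)\min\{g_k,h'\}\le(e^{2\varepsilon}-1)G'.$$
It follows that $G\le(1+\rho(e^{2\varepsilon}-1))G'\le e^\varepsilon G'$. The reverse bound is symmetric.

The lemma follows by taking $\xi$ small, then $\sigma$ large, and then $m_0$ large. ∎

**Lemma 3.2.** *Fix $\xi$, $\sigma$, and $\alpha>0$. There is a RAM program whose probability of each output is within a factor $e^{\pm\alpha}$ of that of $\mathrm{Subsample}(x,m)$. Its runtime is $O(m)$ and depends only on $m$. If $|x|\le m/(1+\alpha)$, it returns $x$ with probability $1-O(m^{-c})$.*

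*Proof.* The numbers $u_N$ are rational, with a common denominator independent of $m$ and $N$. Thus $W(k-u_N)$ takes finitely many values. Hardwire rational approximations of the nonzero values, each within a factor $e^{\pm\alpha/2}$. The weights for $N<m$ are already rational and are used exactly.

After clearing denominators, each weight is an integer of magnitude $m^{O(1)}$ that can be computed in constant time. Step 2 then needs one uniform draw and two passes over the weights. For step 3, use selection sampling [Knu97, §3.4.2]: keep the next record with probability equal to the number still needed divided by the number remaining. Pad each pass to $B_m+1$ iterations of equal duration.

If $N\le m/(1+\alpha)$, then $a_N=\Omega(m^c)$. Hence $\Pr[k\ne N]\le1/(1+a_N)=O(m^{-c})$. ∎

**Theorem 3.3** (Matching Conversion). *For all $0<\varepsilon<\varepsilon'$, $c\ge1$, and $\zeta>0$, there is an oracle RAM program, given the input length, that turns every $\varepsilon$-JOT-DP program $P$ in the upper-bounded setting into an $\varepsilon'$-JOT-DP program in the unbounded setting. It returns the result of one call to $P$ on a subsequence of its input $x$. With probability $1-O(n^{-c})$, where $n=|x|$, the call is on $x$ itself, its size bound is at most $(C(\varepsilon,\varepsilon')+\zeta)n$, and all other work takes time $O(n)$.*

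*Proof.* We may take $c$ to be an integer. By Proposition 2.4, there is $\lambda\in(\varepsilon,\min\{\varepsilon',2\varepsilon\})$ with $C(\varepsilon,\lambda)<C(\varepsilon,\varepsilon')+\zeta/2$. Choose a small rational $\alpha>0$ with $\lambda+4\alpha\le\varepsilon'$, and take the constants from Lemma 3.1. The conversion has three steps.

1. Compute $\hat n$ by Lemma 2.2, with $d=c+1$ and with $r$ large enough for $\alpha$-DP.
2. Set $m=\max\{m_0,\lceil\hat n(1+\alpha)/(1-\alpha)\rceil\}$, and draw $y$ using Lemma 3.2.
3. Return the output of $P^{t_m}(y)$.

Fix $\hat n$ and an event concerning the output and runtime of $P^{t_m}(y)$. The probability of this event is $\varepsilon$-log-Lipschitz in $y$. By Lemmas 3.1 and 3.2, its mean over $y$ is $(\lambda+3\alpha)$-log-Lipschitz in $x$. So the triple consisting of $\hat n$, the call's output, and the call's runtime is $(\lambda+4\alpha)$-DP. This triple determines the output and the total runtime of the conversion, which proves privacy.

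With probability $1-O(n^{-c})$, we have $|\hat n-n|\le\alpha n$. In that event, $n\le m/(1+\alpha)$ and $m\le(1+O(\alpha))n+O(1)$. Lemma 3.2 then gives $y=x$ with probability $1-O(n^{-c})$, and it bounds the additional time by $O(n)$. Moreover, $t_m\le(C(\varepsilon,\lambda)+\alpha)m+O(1)$. This is at most $(C(\varepsilon,\varepsilon')+\zeta)n$ when $\alpha$ is small and $n$ is large. Smaller $n$ are absorbed in the constant of $O(n^{-c})$. ∎

## 4 A Lower Bound for Black-Box Conversions

Throughout this section, $A$ is a black-box $(\varepsilon,\varepsilon')$-conversion that serves size $n$ with budget $t$. Let $\mathrm{hit}_x(S)$ be the number of distinct records of $x$ that occur in $S$. We first show that the runs of $A$ that meet the deadline act like a randomized map into datasets of size at most $t$.

**Lemma 4.1.** *For every $D$, there are numbers $K(x,S)\ge0$, indexed by $x\in[D]^*$ and $S\in[D]^{\le t}$, with $\sum_SK(x,S)\le1$. Writing $Kg(x)=\sum_SK(x,S)g(S)$, they have the following properties.*

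1. *If $g>0$ is bounded and $\varepsilon$-log-Lipschitz on $[D]^*$, then $Kg$ is $\varepsilon'$-log-Lipschitz.*
2. *If $x$ consists of $n$ distinct records, then $\sum_SK(x,S)\,e^{\varepsilon(\mathrm{hit}_x(S)-n)}\ge1/30$.*
3. *If $A$ calls its oracle only on prefixes of its input, then $K(x,\cdot)$ is supported on prefixes of $x$.*

*Proof.* Stop all runs after $Q=\tau(t)$ steps. At most $Q$ calls return, and each of them has size bound at most $t$. For a dataset $y$, let $y|_D$ be the result of deleting its records outside $[D]$.

For large $\ell$, consider an *ideal experiment* in which successive calls are answered by a uniformly random sequence of distinct elements of $[\ell^2]$. Let $K_\ell(x,S)$ be the probability that $A$, on input $x$, halts in time and outputs the answer to a call whose dataset $y$ has $y|_D=S$. There are countably many pairs $(x,S)$, so $K_\ell$ converges pointwise along a subsequence. Let $K$ be the limit. The mass bound and item 3 are immediate.

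Let $f:[D]^*\to(0,1)$ be such that $f$ and $1-f$ are both $\varepsilon$-log-Lipschitz. For an injection $\pi:\{0,1\}\times[\ell]\to[\ell^2]$, define a mechanism $M_\pi$ as follows. On input $y$, it draws $b\sim\mathrm{Bernoulli}(f(y|_D))$ and a uniform $i\in[\ell]$, and it outputs $\pi(b,i)$. This mechanism is $\varepsilon$-DP for every $\pi$.

Let $E_\pi$ be the event that $A^{M_\pi}$ halts within $Q$ steps with an output in $\pi(\{1\}\times[\ell])$. We claim that, for uniformly random $\pi$,
$$\mathbb E_\pi\Pr[E_\pi\text{ on input }x]=K_\ell f(x)+o(1)\qquad(\ell\to\infty).\tag{1}$$

To see this, draw the indices $i$ for all $Q$ possible calls in advance. They are distinct except with probability at most $Q^2/\ell$. Given that they are distinct, the answers form a uniformly random sequence of distinct labels, independent of the coins used to draw the bits $b$. So the view of $A$ is distributed as in the ideal experiment. Given that view, the bit behind a call on $y$ equals $1$ with probability $f(y|_D)$. An output that is not among the answers lies in the image of $\pi$ with probability at most $2\ell/(\ell^2-Q)$. This proves (1).

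For each $\pi$, joint privacy makes the probability of $E_\pi$ an $\varepsilon'$-log-Lipschitz function of $x$. Averaging and passing to the limit shows that $Kf$ is $\varepsilon'$-log-Lipschitz.

For item 1, take $f=g/(2\sup g)$. Since $f\le1/2$, the ratio of the values of $1-f$ on adjacent datasets is at most $2-e^{-\varepsilon}\le e^\varepsilon$. Thus this choice of $f$ is allowed.

For item 2, take
$$f(S)=\Big(1+\tfrac15e^{\varepsilon(n-\mathrm{hit}_x(S))}\Big)^{-1}.$$
Both $f$ and $1-f$ are $\varepsilon$-log-Lipschitz, and $f(x)=5/6$. Definition 2.1 gives $\Pr[E_\pi]\ge5/6-1/3-1/3=1/6$ on input $x$. Hence $Kf(x)\ge1/6$. Item 2 follows because $f(S)\le5e^{\varepsilon(\mathrm{hit}_x(S)-n)}$. ∎

Next we reduce to one dimension. For a measure $\mu$ on the integers, write $\langle\mu,\phi(k)\rangle=\sum_k\mu(k)\phi(k)$.

**Lemma 4.2.** *There are measures $\mu_N$ on $\{0,\dots,\min\{N,t\}\}$, for $N\ge n$, each of total mass at most one, such that*
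$$\langle\mu_n,e^{\varepsilon(k-n)}\rangle\ge1/30,\tag{2}$$
$$\langle\mu_N,e^{\theta k}\rangle\le e^{\varepsilon'}\Big\langle\mu_{N+1},\,e^{\theta k}Z\Big(\theta,\frac k{N+1}\Big)\Big\rangle\qquad\text{for all }0\le\theta\le\varepsilon.\tag{3}$$
*If $A$ calls its oracle only on prefixes, then also*
$$\langle\mu_N,e^{\varepsilon k}\rangle\le e^{\varepsilon'}\big(1+e^{-2\varepsilon}\langle\mu_{N+1},e^{\varepsilon k}\rangle\big).\tag{4}$$

*Proof.* Take $K$ from Lemma 4.1 for a large $D$. For a uniformly random sequence $x$ of $N$ distinct elements of $[D]$, define
$$\mu_N^D(k)=\mathbb E_x\sum_{S:\ \mathrm{hit}_x(S)=k}K(x,S).$$
Let $\mu_N$ be the limit as $D\to\infty$, along a subsequence on which all these quantities converge. Lemma 4.1(2) gives (2).

For (3), let $x'$ be a uniformly random sequence of $N+1$ distinct records. Let $z$ be its record at a uniformly random position, and let $x$ be $x'$ without $z$. The function
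$$g(S)=\exp\big(\theta\,\mathrm{hit}_x(S)-\varepsilon\,\mathbf 1[z\in S]\big)$$
is bounded. It is $\varepsilon$-log-Lipschitz, because one insertion affects at most one of the two terms. Thus $Kg(x)\le e^{\varepsilon'}Kg(x')$. We now average both sides.

Given $x$, the record $z$ is uniform among the $D-N$ records outside $x$. It lies in any fixed $S$ with probability at most $t/(D-N)$. Therefore
$$\mathbb E\,Kg(x)\ge\Big(1-\frac t{D-N}\Big)\langle\mu_N^D,e^{\theta k}\rangle .$$

Now fix $x'$ and $S$, and let $k=\mathrm{hit}_{x'}(S)$. Then $g(S)=e^{\theta k-(\theta+\varepsilon)\mathbf 1[z\in S]}$, and $z\in S$ with probability $k/(N+1)$. Therefore
$$\mathbb E\,Kg(x')=\big\langle\mu^D_{N+1},\,e^{\theta k}Z(\theta,k/(N+1))\big\rangle .$$
Letting $D\to\infty$ proves (3).

For (4), repeat the argument with $\theta=\varepsilon$ and with $z$ the first record of $x'$. The empty prefix has $g=1$, and a prefix of $x'$ of length $k\ge1$ has $g=e^{\varepsilon(k-2)}$. ∎

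Put $b_0=(\ln30)/\varepsilon$. Since $\mu_n$ is supported on $k\le t$, inequality (2) already gives
$$t\ge n-b_0.\tag{5}$$

**Theorem 4.3** (Lower Bound). *Let $0<\varepsilon<\varepsilon'$. If a black-box $(\varepsilon,\varepsilon')$-conversion serves size $n$ with budget $t$, then $t\ge(C(\varepsilon,\varepsilon')-o(1))\,n$. The $o(1)$ term tends to zero as $n\to\infty$, at a rate depending only on $\varepsilon$ and $\varepsilon'$.*

*Proof.* If $\varepsilon'\ge2\varepsilon$, then $C=1$ and (5) suffices. Otherwise, fix $\lambda\in(\varepsilon',2\varepsilon)$ and apply Lemma 2.3. For $n\le N\le s_*n$, set
$$u_N=nU(N/n)-b_0,\qquad p_N=p(N/n),\qquad\theta_N=\vartheta(N/n).$$
We show by induction on $N$ that, when $n$ is large,
$$\langle\mu_N,e^{\theta_N(k-u_N)}\rangle\ge1.\tag{6}$$
All error terms below are uniform in $N$ and in $0\le k\le N+1$. Their rates depend only on $\varepsilon$ and $\lambda$.

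The case $N=n$ is (2). Suppose that (6) holds for $N$, with $N+1\le s_*n$. By (3),
$$1\le e^{\varepsilon'}\Big\langle\mu_{N+1},\,e^{\theta_N(k-u_N)}Z\Big(\theta_N,\frac k{N+1}\Big)\Big\rangle.\tag{7}$$
Let $\delta_N=\partial_p\ln Z(\theta_N,p_N)$, which is bounded. Since $\ln Z$ is concave in $p$,
$$\ln Z\Big(\theta_N,\frac k{N+1}\Big)\le\ln Z(\theta_N,p_N)+\delta_N\Big(\frac k{N+1}-p_N\Big).$$
We also have
$$\frac k{N+1}-p_N=\frac{k-u_{N+1}}N+O(1/n),\qquad u_{N+1}-u_N=U'(N/n)+o(1).$$
Substitute these estimates into (7), and use the equality in Lemma 2.3(2). We obtain
$$\big\langle\mu_{N+1},\,e^{(\theta_N+\delta_N/N)(k-u_{N+1})}\big\rangle\ge e^{\lambda-\varepsilon'-o(1)}.$$

Let $\theta'=\min\{\theta_{N+1},\ \theta_N+\delta_N/N\}$, which is positive for large $n$. By Lemma 2.3(3) with $h=1/n$, it differs from $\theta_N+\delta_N/N$ by $o(1/n)$. Since $|k-u_{N+1}|=O(n)$, it follows that
$$\langle\mu_{N+1},e^{\theta'(k-u_{N+1})}\rangle\ge e^{\lambda-\varepsilon'-o(1)}\ge1 .$$
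For a measure $\mu$ of mass at most one, a function $\phi\ge0$, and $r\ge1$, Jensen's inequality gives $\langle\mu,\phi^r\rangle\ge\langle\mu,\phi\rangle^r$. Taking $r=\theta_{N+1}/\theta'$ proves (6) for $N+1$.

Since $\mu_N$ is supported on $k\le t$, inequality (6) forces $t\ge u_N$. At $N=\lfloor s_*n\rfloor$, this gives $t\ge C(\varepsilon,\lambda)n-O(1)$. Finally, $\lambda$ can be taken arbitrarily close to $\varepsilon'$, and $C(\varepsilon,\cdot)$ is continuous. ∎

### 4.1 Nearly Lossless Conversions and Truncation

Keeping the exponent $\theta$ fixed loses a constant factor, but it gives a bound that is uniform in the privacy overhead.

**Theorem 4.4** (Nearly Lossless Conversions). *Fix $\varepsilon>0$. For all sufficiently large $n$ and all $\eta\ge0$, a black-box $(\varepsilon,\varepsilon+\eta)$-conversion that serves size $n$ needs budget $\Omega\big(n(\eta+1/n)^{-\gamma}\big)$. The constants depend only on $\varepsilon$.*

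*Proof.* Let $\theta$ attain the minimum defining $\kappa$. Put $F_N=\langle\mu_N,e^{\theta k}\rangle$, which is positive by (2) and (3). Define $d_N=N-\theta^{-1}\ln F_N\ge0$. Since $\theta\le\varepsilon$ and $\mu_n$ is supported on $k\le n$, inequality (2) gives $d_n\le(\ln30)/\theta$.

Consider the probability distribution $\nu(k)=\mu_{N+1}(k)e^{\theta k}/F_{N+1}$. We have $\mathbb E_\nu e^{\theta(N+1-k)}\le e^{\theta d_{N+1}}$, so Jensen's inequality gives $\mathbb E_\nu[N+1-k]\le d_{N+1}$. Moreover,
$$Z(\theta,p)=e^{-\theta-\varepsilon}\big(1+(1-p)\theta\kappa\big).$$
Hence (3) implies
$$F_N\le e^{\eta-\theta}F_{N+1}\Big(1+\frac{\theta\kappa\, d_{N+1}}{N+1}\Big).$$
Taking logarithms and using $\ln(1+y)\le y$ yields
$$\Big(1-\frac\kappa{N+1}\Big)d_{N+1}\le d_N+\frac\eta\theta .$$
Equivalently, the numbers $\tilde d_N=d_N+\eta N/(\theta(\kappa-1))$ satisfy $(1-\frac\kappa{N+1})\tilde d_{N+1}\le\tilde d_N$. For $n\ge2\kappa$, iterating gives
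$$d_N\le\tilde d_n\prod_{i=n+1}^N\Big(1-\frac\kappa i\Big)^{-1}=O\big((1+\eta n)(N/n)^\kappa\big).$$

Take $N=2t$, which is at least $n$ by (5) when $n$ is large. Since $F_N\le e^{\theta t}$, we have $d_{2t}\ge t$. Therefore $(t/n)^{\kappa-1}=\Omega(n/(1+\eta n))$, as claimed. ∎

**Theorem 4.5** (Truncation). *Let $0<\varepsilon\le\varepsilon'<2\varepsilon$, and let $n$ be sufficiently large. No black-box $(\varepsilon,\varepsilon')$-conversion that calls its oracle only on prefixes of its input serves size $n$, with any budget.*

*Proof.* Put $F_N=\langle\mu_N,e^{\varepsilon k}\rangle$, $\rho=e^{2\varepsilon-\varepsilon'}>1$, and $F_*=e^{2\varepsilon}/(\rho-1)$. Inequality (4) says that $F_{N+1}-F_*\ge\rho(F_N-F_*)$. By (2), $F_n\ge e^{\varepsilon n}/30>F_*$ for large $n$. Thus $F_N\to\infty$, which contradicts $F_N\le e^{\varepsilon t}$. ∎

## A Appendix

We prove Lemma 2.3 and Proposition 2.4. Let $\varepsilon<\lambda\le2\varepsilon$, and write $\eta=\lambda-\varepsilon$ and $v=v_\lambda$.

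Jensen's inequality gives $-\ln Z(\theta,p)\le p(\theta+\varepsilon)$. The numerator in the definition of $v$ is therefore negative for $\theta<\eta$, and the supremum may be restricted to $[\eta,\varepsilon]$. It follows that $v$ is nondecreasing and Lipschitz in $p$, and continuous in $\lambda$.

The numerator is nondecreasing in $\theta$, so $v(p)>0$ exactly when
$$p>p_*:=\frac{1-e^{-\lambda}}{1-e^{-2\varepsilon}}.$$
Note that $p_*>1/2$. For $p\ge p_*$, the supremum is attained and equals $v(p)$. The same Jensen bound then gives
$$p-v(p)\ge(1-p)+\eta/\varepsilon.\tag{8}$$

**Proof of Lemma 2.3.** Let $U$ solve $U'=v(U/s)$ with $U(1)=1$. Then $p=U/s$ satisfies $sp'=v(p)-p$. By (8), $p$ decreases from $1$ and reaches $p_*$ at some finite $s_*>1$. From then on $U$ is constant. On $[1,s_*]$,
$$\frac{d\ln U}{dp}=-\frac{v(p)}{p(p-v(p))},$$
so $U(s_*)=C(\varepsilon,\lambda)$. This proves item 1.

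The inequality in item 2 follows from the definition of $v$, and at $\theta=0$ by continuity. For $s\le s_*$, equality holds at some $\vartheta(s)\in[\eta,\varepsilon]$. This point minimizes the convex function $\theta\mapsto\theta v+\ln Z(\theta,p)$ on $[0,\varepsilon]$, whose derivative is $v-pe^{-\theta-\varepsilon}/Z(\theta,p)$. Since the minimizer is positive,
$$\vartheta=\min\{\varepsilon,\ \operatorname{logit}p-\operatorname{logit}v(p)-\varepsilon\},\tag{9}$$
where $\operatorname{logit}y=\ln\frac y{1-y}$.

The second term in (9) tends to $+\infty$ at both ends of $[1,s_*]$. Indeed, at $s=1$ we have $p=1$ and $v<1$, and at $s=s_*$ we have $v=0$. So $\vartheta=\varepsilon$ near both ends. Elsewhere (9) is locally Lipschitz, and hence $\vartheta$ is Lipschitz on $[1,s_*]$.

We claim that, almost everywhere,
$$s\vartheta'\ge\partial_p\ln Z(\vartheta,p).\tag{10}$$
The right side is negative. At an interior point of differentiability where $\vartheta=\varepsilon$, the left side is zero, so (10) holds there.

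On the open set where $\vartheta<\varepsilon$, we have $v=pe^{-\vartheta-\varepsilon}/Z(\vartheta,p)$. Since $v(p(s))$ is nonincreasing in $s$, equation (9) gives
$$s\vartheta'\ge\frac{sp'}{p(1-p)}=\frac{v-p}{p(1-p)}=-\frac{1-e^{-\vartheta-\varepsilon}}{Z(\vartheta,p)}=\partial_p\ln Z(\vartheta,p).$$
This proves (10). Its right side is uniformly continuous in $s$, so dividing by $s$ and integrating gives item 3. ∎

**Proof of Proposition 2.4.** If $\lambda\ge2\varepsilon$, then $v\equiv0$ and $C=1$. If $\lambda<2\varepsilon$, then $p_*<1$ and $C>1$. By (8), the integrand defining $\ln C$ is at most $2\varepsilon/\eta$. This gives finiteness, and continuity follows by dominated convergence.

Next let $\lambda=L\varepsilon$ and $\theta=\phi\varepsilon$, with $\phi\in[L-1,1]$. As $\varepsilon\to0$, we have $-\varepsilon^{-1}\ln Z\to p(1+\phi)$ uniformly. Hence $v(p)\to(2p-L)_+$, and dominated convergence gives
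$$\ln C\to\int_{L/2}^1\Big(\frac1{L-p}-\frac1p\Big)dp=\ln\frac{L^2}{4(L-1)}.$$

Finally, fix $\varepsilon$, let $\eta\downarrow0$, and write $q=1-p$. For $p\ge p_*$,
$$1-v(p)=\min_{0<\theta\le\varepsilon}\frac{\eta+\ln\big(1+q(e^{\varepsilon+\theta}-1)\big)}{\theta}.$$
Let $\theta_0$ attain the minimum defining $\kappa$. The inequalities $y/(1+y)\le\ln(1+y)\le y$ give
$$\frac{\kappa q}{1+qe^{2\varepsilon}}\le1-v(p)\le\frac\eta{\theta_0}+\kappa q .$$
Thus $p-v(p)=(\kappa-1)q+O(\eta+q^2)$.

We have $\ln C=\int_0^{1-p_*}\frac{dq}{p-v(p)}+O(1)$, and $1-p_*$ tends to a positive constant. By (8), the range $q\le\eta$ contributes $O(1)$. On the remaining range, (8) and the estimate above show that
$$\frac1{p-v(p)}=\frac1{(\kappa-1)q}+O\Big(1+\frac\eta{q^2}\Big).$$
The error term integrates to $O(1)$. Hence $\ln C=\gamma\ln(1/\eta)+O(1)$. ∎
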